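# Bandits without Abstention: Learning the Background in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits with $K$ actions and $T$ trials. The learner competes with policies that choose $M$ disjoint sets of contexts out of $N$, assign an action to each, and play a default action on the remaining *background*. If the default is an abstention, with reward known to be zero, the CBA algorithm of Pasteris et al. has regret $\tilde O(\sqrt{MKT})$ and runs in linear time. If its reward is unknown, the known route to $\sqrt T$ regret with polylogarithmic dependence on $N$ is to enumerate about $N^M$ policies.

We show that enumeration is unnecessary. For every $\varepsilon>0$, our algorithm has regret $\mathrm{poly}(M,\ln N)\,\tilde O(\sqrt{KT})$ and runs in time $\exp(O(M^\varepsilon\ln^2N))\,\mathrm{poly}(K,T)$. In quasi-polynomial time it has regret $(M\ln N)^{O(\ln M)}\tilde O(\sqrt{KT})$. The sets are arbitrary and are revealed online. The bounds hold with high probability against adaptive adversaries, and they extend to sets of bounded overlap.

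We also identify obstacles to both existing approaches. Representing the background by specialists can require $N^{\Omega(M)}$ of them. Competing with CBA's fractional policies without abstention allows an adaptive adversary to force regret $\Omega(T^{2/3})$.

## 1 Introduction

Many natural policies consist of a few special cases and a default. The special cases are simple sets of contexts, such as balls in a metric space. The default covers everything else, and this background need not be simple at all.

Pasteris et al. (2024) showed how to compete with such policies under bandit feedback without ever describing the background. Their algorithm CBA keeps one weight per set and action, and abstains with whatever probability is left over. This works because abstaining has a known reward and never needs to be explored.

Defaults such as deferring to a human, or keeping the current treatment, have unknown rewards. The learner must then discover the contexts on which the default is good. These may be small gaps between the chosen sets, and the location of a gap depends on all $M$ sets together. This raises the question:

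> Without an abstention action, does $\sqrt T$ regret require time exponential in $M$?

We prove that it does not, if a polynomial dependence on $M$ in the regret is accepted. Our algorithm NPB (**N**ested **P**ivots for **B**andits) follows the regularized leader on a polytope of subexponential dimension. Its regularizer is strongly curved in the background probability whenever that probability is small. We obtain this curvature by attaching a smaller learning problem to each set, and multiplying the regularizer of that problem by the learner's *current* weight on the set.

The result does not recover everything that abstention provides. In general our running time is not polynomial and our dependence on $M$ is worse than $\sqrt M$. We do not know whether either loss is necessary.

### 1.1 Additional related work

Exp4 (Auer et al., 2002) competes with any finite policy class in time linear in its size. Specialists (Freund et al., 1997) predict only on the trials where they are awake. Bounds against a single specialist (Blum and Mansour, 2007; Nguyen and Mehta, 2024) do not control the reward on the background. SpecialistExp (Herbster et al., 2021) controls the cumulative reward when the specialists in the comparator partition the trials. Competing with rankings of sleeping experts (Kleinberg et al., 2010) allows unrestricted overlap and is as hard as learning DNF formulas (Kanade and Steinke, 2014).

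Banihashem and Hajiaghayi (2026) give an oracle-efficient algorithm with near-optimal regret for adversarial rewards. It needs samples from the context distribution and an exact optimization oracle, which here would have to solve weighted set packing. Foster and Krishnamurthy (2018) obtain efficient $\sqrt T$ bounds for a hinge benchmark, with polynomial dependence on the dimension.

We borrow several ideas.

- Imposing validity constraints as they are revealed comes from CBA.
- Our recursion alternates between guessing members of the comparator and restricting attention to one set. This is adapted from the clique versus independent set protocol of Yannakakis (1991).
- The guesses act like the fingerprints of the container method (Kleitman and Winston, 1982).
- Lemma 4.1 is a form of the dilation construction of Hoda et al. (2010).
- The loss estimator and its concentration bound are from Neu (2015).

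The new ingredient is the weighted regularizer of Lemma 4.2 and its use in Lemma 4.3. Proposition 5.2 shows that a fixed decomposition of the background, such as one read off from a protocol, cannot replace it.

## 2 Problem formulation and notation

There are $K$ *actions*, $E$ *experts*, $T$ *trials*, and $N\ge2$ *gates*. A gate stands for a set of contexts and is *awake* when the current context belongs to it. On each trial $t$:

1. The adversary reveals the set $C_t\subseteq[N]$ of awake gates and, for each expert $i$, a probability distribution $\boldsymbol e^i_t$ over $[K]$. It secretly fixes rewards $\boldsymbol r_t\in[-1,1]^K$.
2. The learner selects $a_t\in[K]$.
3. The learner receives and observes $r_{t,a_t}$.

The adversary may use the learner's earlier actions. No action has a known reward.

Let $1\le k\le M\le N$. An *$(M,k)$-policy* is a pair $(S,h)$, where $S\subseteq[N]$ has at most $M$ elements and $h$ assigns an expert to every subset of $S$ of size at most $k$. We call $S\cap C_t$ the *cell* of trial $t$. The trials with an empty cell form the *background*. The policy is *valid* if $|S\cap C_t|\le k$ for all $t$. The regret against a valid policy is

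$$\mathrm{Reg}(S,h):=\sum_{t\in[T]}\boldsymbol r_t\cdot\boldsymbol e_t^{h(S\cap C_t)}-\sum_{t\in[T]}r_{t,a_t}.$$

When $k=1$ the chosen gates are disjoint and $h(\emptyset)$ is the default expert.

We write $\Lambda:=1+\ln N$, and $[\![\cdot]\!]$ for the indicator of a predicate.

A *segment* of a polytope is a map $\theta\mapsto(1-\theta)y_0+\theta y_1$, with $\theta\in(0,1)$ and both endpoints in the polytope. Dots denote derivatives in $\theta$. A nonnegative affine function $g$ that vanishes at one point of a segment vanishes on all of it. In that case we read $\dot g^2/g$ as $0$.

A *regularizer of range $R$* on a polytope $P$ is a continuous function $\Psi:P\to[0,R]$ that is twice continuously differentiable, with $\ddot\Psi\ge0$, along every segment. Proofs are deferred to the appendices.

## 3 Main result

**Theorem 3.1.** *Given $M$, an integer $d\ge1$ and $\delta\in(0,1)$, NPB guarantees with probability at least $1-\delta$ that every valid $(M,1)$-policy satisfies*

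$$\mathrm{Reg}(S,h)\le10\sqrt{KT\Big(\big(40\Lambda\sqrt M\big)^{d+1}+6M\ln E+\ln\tfrac1\delta\Big)}.$$

*Its per-trial time complexity is $\exp\big(O(dM^{1/d}\Lambda^2)\big)\cdot\mathrm{poly}(K,E,T)$.*

The table shows some choices of $d$. It omits the dependence on $E$ and $\delta$, and the polynomial factor in the running time.

| Algorithm | Regret divided by $\sqrt{KT}$ | Logarithm of the time |
|---|---|---|
| Exp4 on all policies | $O(\sqrt{M\Lambda})$ | $O(M\Lambda)$ |
| NPB, $d=2$ | $O(M^{3/4}\Lambda^{3/2})$ | $O(M^{1/2}\Lambda^2)$ |
| NPB, $d=3$ | $O(M\Lambda^2)$ | $O(M^{1/3}\Lambda^2)$ |
| NPB, $d=\lceil1/\varepsilon\rceil$ | $(M\Lambda)^{O(1/\varepsilon)}$ | $O(M^\varepsilon\Lambda^2/\varepsilon)$ |
| NPB, $d=\lceil\log_2(2M)\rceil$ | $(M\Lambda)^{O(\ln 2M)}$ | $O(\Lambda^2\ln 2M)$ |

NPB is faster than enumeration once $M$ exceeds a fixed power of $\ln N$. When $\ln M=o(\sqrt{\ln N})$, the last row gives regret $N^{o(1)}\sqrt{KT}$ in quasi-polynomial time.

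To our knowledge, earlier ways of avoiding enumeration lose a polynomial factor in the horizon or in the size of the problem. Forcing CBA to explore its default gives a rate of $T^{2/3}$. Learning each context separately gives regret polynomial in the number of contexts.

Disjointness can also be relaxed.

**Theorem 3.2.** *Given $M,k,d$ and $\delta$, NPB guarantees with probability at least $1-\delta$ that every valid $(M,k)$-policy satisfies*

$$\mathrm{Reg}(S,h)\le(2M\Lambda)^{O(dk^2)}\sqrt{KT\ln(2E/\delta)}.$$

*Its per-trial time complexity is $\exp\big(O(dk^3M^{1/d}\Lambda^2)\big)\cdot\mathrm{poly}(K,E,T)$.*

Since $h$ is arbitrary, this covers unions, differences, nested exceptions and rankings of the chosen sets, provided no context lies in more than $k$ of them.

## 4 The NPB algorithm

Importance weighting gives an action of probability $p$ an estimate with variance of order $1/p$. A regularizer compensates for this if its second derivative is at least $\dot p^2/p$. The entropy $\sum_v w_v\ln w_v$ used by CBA has this property for sums of weights. It does not have it for the leftover probability $f_t=1-\sum_{v\in C_t}w_v$. We first build a regularizer that does.

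### 4.1 Models of the background

Call $S$ *$(k,m)$-admissible* for a sequence $C_1,C_2,\dots$ if $|S|\le M$, every cell has size at most $k$, and at most $m$ distinct cells have size exactly $k$. Cells of size $k$ are called *full*.

A *$(k,m)$-model of range $R$* consists of a nonempty polytope $P$, a regularizer $\Psi$ of range $R$ on $P$, and an online rule. Both $P$ and $\Psi$ are fixed in advance. After reading $C_t$, the rule outputs an affine function $f_t$ and linear constraints that cut out a possibly empty polytope $P_t\subseteq P$. We require two properties.

- **Curvature.** We have $0\le f_t\le1$ on $P_t$, and $\ddot\Psi\ge\dot f_t^2/f_t$ along every segment of $P_t$.
- **Exactness.** For every finite sequence and every $(k,m)$-admissible $S$, there is $y\in P$ with $y\in P_t$ and $f_t(y)=[\![S\cap C_t=\emptyset]\!]$ for all $t$.

The *size* of a model is one plus the number of its variables, its fixed constraints and its constraints per trial.

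The *trivial model* has a single point, $\Psi=0$ and $f_t=1$. It is a $(0,1)$-model. Note also that a $(k,M^k)$-model is the same thing as a $(k+1,0)$-model.

We use two operations. The first lets the comparator choose among several models. Given polytopes $P^1,\dots,P^n$ with regularizers $\Psi^1,\dots,\Psi^n$ of range $R$, their *mixture with budget $B\ge1$* is

$$P:=\Big\{(\lambda_i,z_i)_{i\in[n]}\ \Big|\ \lambda_i\in[0,1],\ \sum_i\lambda_i\le B,\ z_i\in\lambda_iP^i\Big\},$$

$$\Psi:=2\sum_i\big(\lambda_i\Psi^i(z_i/\lambda_i)+\lambda_i\ln\lambda_i\big)+2B(1+\ln n).$$

Terms with $\lambda_i=0$ are zero. A constraint $\alpha\cdot y\le\beta$ of component $i$ is imposed as $\alpha\cdot z_i\le\beta\lambda_i$. An affine function $f^i$ of component $i$ becomes the linear function $g_i:=\lambda_if^i(z_i/\lambda_i)$.

**Lemma 4.1.** *The function $\Psi$ is a regularizer of range $2B(R+1+\ln n)$. Suppose each component in a set $I$ outputs constraints and a function with the curvature property. Then, under these constraints, $0\le g_i\le\lambda_i$ for $i\in I$, and $\ddot\Psi\ge\sum_{i\in I}\dot g_i^2/g_i$ along every segment.*

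The second operation scales the curvature of a regularizer by a variable weight, without scaling the variables of the model.

**Lemma 4.2.** *Let $\Psi'$ be a regularizer of range $R'>0$ on $P'$. Define*

$$\Theta(w,y):=R'w\exp\big(\Psi'(y)/R'\big)+3R'w\ln w.$$

*Then $\ddot\Theta\ge w\,\ddot\Psi'$ along every segment of $[0,1]\times P'$.*

### 4.2 The recursion

We describe the idea for $k=1$. If the awake gates have total weight below $1/2$, then $f_t\ge1/2$ and the entropy already gives enough curvature.

For the other trials, we give each gate $v$, called a *pivot*, its own model of the background on the trials where $v$ is awake. We require all awake pivots to agree on $f_t$, and we scale the curvature of pivot $v$ by $w_v$. The awake pivots then supply the missing curvature together. The range grows with the total weight, which is at most $M$, and only logarithmically with the number $N$ of pivots.

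For this to make progress, each pivot must face a smaller problem, so it must meet few members of $S$. We therefore guess a small sample of $S$. A pivot that meets many members of $S$ soon meets a sampled one. By disjointness, an unsampled pivot that does so lies outside $S$ and can be retired.

We now give the construction for all $k\ge1$. Take integers $m\ge1$ and $m'\ge0$, and a real $b\ge1$ with $m\le b(m'+1)$. Let $(P',\Psi')$ be a $(k,m')$-model of range $R'>0$. Set $n:=m$ if $k=1$, and $n:=M$ otherwise.

A *guess* is a family $Q$ of at most $q:=\lceil b\Lambda\rceil$ subsets of $[N]$, each of size $k$. Each guess defines a *branch* with the following variables.

- A weight $w_J\in[0,1]$ for each $J\subseteq[N]$ with $1\le|J|\le k$, subject to $\sum_{|J|=j}w_J\le n^j$ for each $j\in[k]$. All sums involving $w_J$ range over such sets, and $w_v:=w_{\{v\}}$.
- A point $y_v\in P'$ for each gate $v$. Each gate runs its own copy of the $(k,m')$-model.

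Up to an additive constant, the regularizer of the branch is

$$\Psi^Q:=2\sum_{v\in[N]}\Theta(w_v,y_v)+2^{k+1}\sum_Jw_J\ln w_J.\tag{1}$$

Initially no gate is retired. The branch processes $C_t$ as follows.

**(a)** If $C_t$ intersects a member of $Q$, output $f_t:=0$ and no constraints. If moreover $C_t$ contains a member of $Q$, retire all gates in $C_t$.

**(b)** Otherwise, let $A_t$ be the set of gates in $C_t$ that are not retired. For each $v\in A_t$, pass $A_t$ to copy $v$, which returns its constraints and a function $f^v_t$. Output

$$f_t:=1+\sum_{J\subseteq A_t}(-1)^{|J|}w_J,$$

together with the returned constraints and

$$f_t=f^v_t(y_v)\ \text{ for all }v\in A_t,\qquad f_t\ge1-\sum_{v\in A_t}w_v,\qquad\sum_{J\subseteq A_t}w_J\le2^k.\tag{2}$$

The new model is the mixture of all branches with budget $1$. It passes $C_t$ to every branch, imposes their constraints, and outputs the function $\sum_Qg_Q$.

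**Lemma 4.3.** *This is a $(k,m)$-model of range at most*

$$24n\Lambda R'+2^{k+2}k^2n^k\Lambda+6bk\Lambda^2.$$

*Its size is at most $\exp(O(bk\Lambda^2))$ times that of the $(k,m')$-model.*

### 4.3 From the background to policies

Starting from the trivial model, repeated use of Lemma 4.3 gives a $(j,M^j)$-model for each $j\le k$. Let $R^{(j)}$ be its range, with $R^{(0)}=0$.

For each $j\in\{0,\dots,k\}$, form a mixture with budget $M^j$. It has one copy of the $(k-j,M^{k-j})$-model for every pair $(J,i)$ with $J\subseteq[N]$, $|J|=j$ and $i\in[E]$. Let $P$ be the product of these mixtures and $\Psi$ the sum of their regularizers. The range of $\Psi$ is at most

$$R:=\sum_{j=0}^k2M^j\big(R^{(k-j)}+1+\ln(N^jE)\big).\tag{3}$$

On trial $t$, pass $C_t\setminus J$ to every copy $(J,i)$ with $J\subseteq C_t$. Let $g_{t,J,i}$ be the resulting linear functions. Define $P_t$ by the constraints of these copies together with $\sum_{J,i}g_{t,J,i}=1$, and set

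$$\boldsymbol\pi_t:=\sum_{J,i}g_{t,J,i}\,\boldsymbol e^i_t.$$

On $P_t$ this is a probability distribution over the actions. NPB is given below, and its parameter $\eta$ is set in Appendix A.3.

> **Algorithm 1: NPB$(\eta)$**
>
> For $t=1,2,\dots,T$:
>
> 1. Receive $C_t$ and the advice. Compute $P_t$ and $\boldsymbol\pi_t$, and set $\mathcal V_t:=P_1\cap\dots\cap P_t$.
> 2. Find $y_t\in\mathcal V_t$ that minimizes $F_t(y):=\Psi(y)+\eta\sum_{\tau<t}\hat{\boldsymbol\ell}_\tau\cdot\boldsymbol\pi_\tau(y)$ to within $\eta^2/(2T^2)$.
> 3. Set $\boldsymbol s_t:=\boldsymbol\pi_t(y_t)$, draw $a_t\sim\boldsymbol s_t$, and receive $r_{t,a_t}$.
> 4. For all $a\in[K]$ set $\hat\ell_{t,a}:=[\![a=a_t]\!]\,\dfrac{1-r_{t,a_t}}{2(s_{t,a}+\eta)}$.

## 5 Adversarial contextual bandits without abstention

Let $\mathcal X$ be a set of contexts and let $\mathcal B$ be a *basis*, that is, a family of $N$ subsets of $\mathcal X$. On trial $t$ the learner sees a context $x_t$. The set $\mathcal X$ may be infinite, since only membership tests are needed.

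**Corollary 5.1.** *For any basis, NPB competes with every policy that assigns an action to each of at most $M$ disjoint basis elements and a further action to the background. The regret and running time are those of Theorem 3.1 with $E=K$.*

*Proof.* Use one gate per basis element and one constant expert per action. ∎

In particular, the corollary applies to the balls of any finite metric space, where $N\le|\mathcal X|^2$.

### 5.1 Two lower bounds

A natural alternative to NPB is to add specialists that cover the background. More generally, one could prepare a pool of *confidence-rated experts*, each mapping contexts to sub-probability vectors over the actions. Without abstention, a combination with weights $\boldsymbol u\ge0$ is a policy only if it has total mass one at every context. Bounds for such combinations grow with $\|\boldsymbol u\|_1$.

Pasteris et al. (2024) observed that covering the background by balls can be expensive. The next result shows that no other choice of pool helps in general. Its proof is a counting argument in the spirit of lower bounds for lopsided set disjointness (Miltersen et al., 1998).

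**Proposition 5.2.** *Let $K=2$ and $W\ge1$, and let $p\ge\max(M^2,64W)$ be prime. Let the basis consist of the $N=\Theta(p^4)$ lines of $\mathcal X=\mathbb F_p^3$. Take any pool of at most $\frac12\big(p/(64W)\big)^{M/2}$ confidence-rated experts. Then there is a distribution over contexts and rewards such that:*

- *some policy of Corollary 5.1 always has reward $1$;*
- *every policy that is a combination from the pool with $\|\boldsymbol u\|_1\le W$ has expected reward at most $15/16$.*

Taking $W=\sqrt p/64$ shows that one needs either $N^{\Omega(M)}$ experts or combinations of weight $\Omega(N^{1/8})$.

A second alternative is to keep the comparators of CBA. With $K=2$, a *fractional policy* is a vector $\boldsymbol u\in\mathbb R_+^N$ with $\sum_{v\in C_t}u_v\le1$ for all $t$. It plays action 1 with probability $\sum_{v\in C_t}u_v$, and the default action 2 otherwise. Theorem 3.1 cannot be extended to these policies, whatever the running time.

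**Proposition 5.3.** *Let $n$ be a power of $4$, $N=2n$ and $T=n^{3/2}$. For every algorithm there are an adaptive adversary and a fractional policy with $\|\boldsymbol u\|_1\le2$ against which the regret is at least $T^{2/3}/8$ with probability at least $1/8$.*

### 5.2 A polynomial-time case

Call a valid $(M,1)$-policy *$G$-local* if, for every gate $v\in[N]$, at most $G$ members of $S$ are ever awake together with $v$. For such policies no pivot needs to be retired.

**Theorem 5.4.** *Given $M$, $G\ge1$ and $\delta$, NPB can be implemented so that, with probability at least $1-\delta$, every $G$-local policy satisfies*

$$\mathrm{Reg}(S,h)=O\Big(\sqrt{KT\big(MG\Lambda^2+M\ln E+\ln\tfrac1\delta\big)}\Big).$$

*Its per-trial time complexity is $N^{O(G)}\mathrm{poly}(K,E,T)$.*

For example, take the balls of a common radius $\rho$ in a metric space with doubling constant $\kappa$. Disjoint balls have centres more than $\rho$ apart. Those that meet a given ball have centres within $2\rho$ of its centre. Hence $G\le\kappa^2$. For constant $\kappa$, the regret of CBA is recovered up to logarithmic factors, in polynomial time and without abstention.

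## A NPB analysis

We use the following bound throughout. If $\boldsymbol w\in[0,1]^n$ and $\sum_iw_i\le B$ with $B\ge1$, then

$$0\le-\sum_iw_i\ln w_i\le B(1+\ln n).\tag{4}$$

It follows by summing $-w\ln w\le w\ln n+1/n$.

### A.1 The two operations

**Proof of Lemma 4.1.** The range follows from (4). Continuity at $\lambda_i=0$ holds because $\Psi^i$ is bounded.

Fix a point of a segment and a component, whose index we drop from $\lambda,z,f,g$. If $\lambda=0$ at this point, the component vanishes on the whole segment. Otherwise let $y:=z/\lambda$ and $u:=(\dot z-\dot\lambda y)/\lambda$. Moving by $\epsilon$ along the segment changes $z/\lambda$ to $y+\tau(\epsilon)u$, where

$$\tau(\epsilon):=\frac{\epsilon\lambda}{\lambda+\epsilon\dot\lambda},\qquad\tau'(0)=1,\qquad\tau''(0)=-\frac{2\dot\lambda}{\lambda}.$$

Let $\psi(\tau):=\Psi^i(y+\tau u)$. By the chain rule, the second derivative of $\lambda\Psi^i(z/\lambda)$ is

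$$2\dot\lambda\psi'(0)+\lambda\psi''(0)+\lambda\psi'(0)\tau''(0)=\lambda\psi''(0).$$

So the component contributes $2\lambda\psi''(0)+2\dot\lambda^2/\lambda\ge0$ to $\ddot\Psi$.

Now suppose the component lies in $I$ and the segment satisfies its constraints. Then $y+\tau u$ satisfies the original constraints for $\tau$ near $0$. With $\varphi(\tau):=f(y+\tau u)\in[0,1]$ we have $g=\lambda\varphi(0)$ and $\dot g=\dot\lambda\varphi(0)+\lambda\varphi'(0)$. If $g>0$, the curvature property gives

$$\frac{\dot g^2}{g}\le\frac{2\dot\lambda^2\varphi(0)}{\lambda}+\frac{2\lambda\varphi'(0)^2}{\varphi(0)}\le\frac{2\dot\lambda^2}{\lambda}+2\lambda\psi''(0).$$

Summing over the components completes the proof. ∎

**Proof of Lemma 4.2.** If $w$ vanishes on the segment, both sides are zero. Otherwise write $\psi:=\Psi'(y)$ and $\phi:=\exp(\psi/R')\in[1,3]$. Then

$$\ddot\Theta=\phi\Big(w\ddot\psi+\frac{w\dot\psi^2}{R'}+2\dot w\dot\psi\Big)+\frac{3R'\dot w^2}{w}.$$

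Completing the square gives $w\dot\psi^2/R'+2\dot w\dot\psi\ge-R'\dot w^2/w$. Hence

$$\ddot\Theta\ge\phi w\ddot\psi+(3-\phi)\frac{R'\dot w^2}{w}\ge w\ddot\psi.\qquad∎$$

### A.2 Proof of Lemma 4.3

**Range and size.** By (4), the first sum in (1), with its coefficient, varies by at most $2R'(3n+3n\Lambda)\le12n\Lambda R'$. The second varies by at most $2^{k+1}\sum_{j\le k}jn^j\Lambda$. After a shift, a branch therefore has range at most

$$12n\Lambda R'+2^{k+1}k^2n^k\Lambda.\tag{5}$$

There are at most $(N^k+1)^q$ guesses, and $1+q\ln(N^k+1)\le3bk\Lambda^2$. Lemma 4.1 gives the stated range. A branch consists of $N$ copies of the smaller model and $N^{O(k)}$ further variables and constraints, which gives the stated size.

**Curvature.** Write $\Psi'_v:=\Psi'(y_v)$. By Lemma 4.2, along any segment of a branch,

$$\ddot\Psi^Q\ge2\sum_vw_v\ddot\Psi'_v+2^{k+1}\sum_J\frac{\dot w_J^2}{w_J}.\tag{6}$$

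Every term on the right is nonnegative, so $\Psi^Q$ is a regularizer.

In case (a) there is nothing more to prove. In case (b), either $A_t$ is empty and $f_t=1$, or $f_t$ equals the output of a copy. In both cases $0\le f_t\le1$. Fix a point of a segment that satisfies the constraints of the trial.

If $\sum_{v\in A_t}w_v\ge1/2$ at this point, then each $v\in A_t$ has $\ddot\Psi'_v\ge\dot f_t^2/f_t$, because $f^v_t=f_t$ on the segment. The first term of (6) is thus at least $\dot f_t^2/f_t$.

Otherwise (2) gives $f_t\ge1/2$. By Cauchy–Schwarz and (2),

$$\frac{\dot f_t^2}{f_t}\le2\Big(\sum_{J\subseteq A_t}w_J\Big)\Big(\sum_{J\subseteq A_t}\frac{\dot w_J^2}{w_J}\Big)\le2^{k+1}\sum_J\frac{\dot w_J^2}{w_J},$$

which is the second term of (6).

Every branch therefore has the curvature property. For their mixture, $f:=\sum_Qg_Q$ lies in $[0,1]$. Cauchy–Schwarz and Lemma 4.1 give $\dot f^2/f\le\sum_Q\dot g_Q^2/g_Q\le\ddot\Psi$.

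**Exactness.** Fix a sequence and a $(k,m)$-admissible $S$. Delete from $S$ all gates that are never awake. This changes no cell and ensures $|S|\le n$.

For each gate $v$, list the distinct full cells of the trials on which $v$ is awake, in order of first appearance among those trials. If the list has more than $m'$ entries, let $L_v$ consist of its first $m'+1$.

There is a guess $Q$, made of full cells, that contains an element of every such $L_v$. If there are no full cells, take $Q=\emptyset$. Otherwise draw $q$ of the distinct full cells independently and uniformly. Each draw lies in a given $L_v$ with probability at least $(m'+1)/m\ge1/b$. So some $L_v$ is missed with probability at most $N\exp(-q/b)<1$.

Fix this $Q$ and let $Z\subseteq S$ be the union of its members. We make three observations about its branch.

1. *The output in case (a) is correct.* There $C_t$ meets $Z$, so the cell is nonempty.

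2. *In case (b) we have $S\cap A_t=S\cap C_t$.* Gates are retired only on trials $\tau$ with $J\subseteq C_\tau$ for some $J\in Q$. Since $J\subseteq S$ and $|J|=k$, admissibility forces $S\cap C_\tau=J$. So every retired member of $S$ lies in $Z$, which is disjoint from $C_t$.

3. *The set $S$ is $(k,m')$-admissible for the sequence passed to any copy $v$.* By the second observation, the full cells seen by the copy belong to the list of $v$. If the list has at most $m'$ entries, we are done. Otherwise take $J\in Q\cap L_v$, and consider the first trial on which $v$ is awake and the cell is $J$. This trial falls under case (a) and retires $v$. The copy receives only earlier trials, on which at most $m'$ entries of the list have appeared.

By the third observation, each copy has a point $y_v$ that satisfies all its constraints and outputs the correct background indicators. Set $w_J:=[\![J\subseteq S]\!]$. These weights satisfy the budgets of the branch. In case (b), inclusion–exclusion gives $f_t=[\![S\cap C_t=\emptyset]\!]$, since $|S\cap A_t|\le k$. All the constraints in (2) then hold.

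Giving weight $1$ to this branch and weight $0$ to all others yields the required point. ∎

### A.3 The regret

Let $\Pi$ be the set of all $(M,k)$-policies, and let $\Gamma:=\ln((|\Pi|+1)/\delta)$. Counting the choices of $S$ and $h$ gives

$$\Gamma\le1+M\Lambda+(k+1)M^k\ln E+\ln\tfrac1\delta.\tag{7}$$

**Lemma A.1.** *With $R$ as in (3) and $\eta:=\sqrt{(R+\Gamma)/(KT)}$, with probability at least $1-\delta$ every valid policy satisfies $\mathrm{Reg}(S,h)\le10\sqrt{KT(R+\Gamma)}$.*

*Proof.* We may assume $R+\Gamma\le T$, since otherwise any choice of actions satisfies the bound.

*Representing a policy.* Given a valid $(S,h)$, put weight $1$ on the copies $(J,h(J))$ with $J\subseteq S$, and weight $0$ on the others. On the sequence passed to such a copy, $S\setminus J$ is $(k-|J|,M^{k-|J|})$-admissible. By exactness, we can choose the point of the copy so that its output is $[\![S\cap C_t=J]\!]$. This gives $y^*\in\mathcal V_T$ with $\boldsymbol\pi_t(y^*)=\boldsymbol e_t^{h(S\cap C_t)}$ for all $t$. Policies with $S=\emptyset$ are always valid, so $\mathcal V_t$ is never empty.

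*One step.* Along any segment of $P_t$, Cauchy–Schwarz and Lemma 4.1 give

$$\sum_a\frac{\dot\pi_{t,a}^2}{\pi_{t,a}}\le\sum_a\sum_{J,i}e^i_{t,a}\frac{\dot g_{t,J,i}^2}{g_{t,J,i}}\le\ddot\Psi=\ddot F_t.$$

Let $\bar y_t$ be an exact minimizer of $F_t$ on $\mathcal V_t$, and let $\boldsymbol p_t:=\boldsymbol\pi_t(\bar y_t)$. Take any $y\in\mathcal V_t$ and write $\boldsymbol p':=\boldsymbol\pi_t(y)$. On the segment from $\bar y_t$ to $y$, the function $F_t$ is convex and nondecreasing. Apply Taylor's formula at an interior point and let that point tend to $\bar y_t$. This gives

$$F_t(y)-F_t(\bar y_t)\ge\int_0^1(1-\theta)\sum_a\frac{(p'_a-p_{t,a})^2}{(1-\theta)p_{t,a}+\theta p'_a}\,d\theta=\mathrm{KL}(\boldsymbol p'\,\|\,\boldsymbol p_t).\tag{8}$$

Define $\zeta_{t,a}:=\hat\ell_{t,a}-\eta\hat\ell_{t,a}^2/2$, which lies in $[0,1/\eta]$. By (8) and the variational formula for relative entropy,

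$$\min_{\mathcal V_t}F_{t+1}-\min_{\mathcal V_t}F_t\ge-\ln\sum_ap_{t,a}\exp(-\eta\hat\ell_{t,a})\ge\eta\,\boldsymbol p_t\cdot\boldsymbol\zeta_t.$$

Applying (8) to $y_t$ and using Pinsker's inequality gives $\|\boldsymbol s_t-\boldsymbol p_t\|_1\le\eta/T$. Hence $\boldsymbol p_t\cdot\boldsymbol\zeta_t\ge\boldsymbol s_t\cdot\boldsymbol\zeta_t-1/T$.

*Summing.* Shrinking the feasible set cannot decrease a minimum. Since $0\le\Psi\le R$, summing over $t$ gives

$$\sum_t\boldsymbol s_t\cdot\boldsymbol\zeta_t\le\sum_t\hat{\boldsymbol\ell}_t\cdot\boldsymbol\pi_t(y^*)+\frac R\eta+1.$$

Let $\ell_{t,a}:=(1-r_{t,a})/2\in[0,1]$. The definition of the estimator gives $\boldsymbol s_t\cdot\hat{\boldsymbol\ell}_t=\ell_{t,a_t}-\eta\|\hat{\boldsymbol\ell}_t\|_1$ and $s_{t,a}\hat\ell_{t,a}^2\le\hat\ell_{t,a}$. Therefore

$$\sum_t\ell_{t,a_t}\le\sum_t\hat{\boldsymbol\ell}_t\cdot\boldsymbol e_t^{h(S\cap C_t)}+\frac{3\eta}2\sum_t\|\hat{\boldsymbol\ell}_t\|_1+\frac R\eta+1.\tag{9}$$

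This holds for every outcome of the game and every policy that is valid on it.

*Concentration.* This step follows Neu (2015). Let $\boldsymbol\alpha_t\in[0,1]^K$ be determined before $a_t$ is drawn. Since $x/(1+x)\le\ln(1+x)$ for $x\ge0$,

$$\exp(\eta\,\boldsymbol\alpha_t\cdot\hat{\boldsymbol\ell}_t)\le1+\eta\,\alpha_{t,a_t}\ell_{t,a_t}/s_{t,a_t}.$$

The conditional expectation of the right side is at most $\exp(\eta\,\boldsymbol\alpha_t\cdot\boldsymbol\ell_t)$. Markov's inequality for the resulting supermartingale shows that

$$\sum_t\boldsymbol\alpha_t\cdot(\hat{\boldsymbol\ell}_t-\boldsymbol\ell_t)\le\Gamma/\eta$$

except with probability $\exp(-\Gamma)$.

Apply this to the all-ones vector. Apply it also, for each policy in $\Pi$, to the vector that equals $\boldsymbol e_t^{h(S\cap C_t)}$ when $|S\cap C_t|\le k$ and is zero otherwise. By a union bound and (9), with probability at least $1-\delta$ every valid policy satisfies

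$$\tfrac12\mathrm{Reg}(S,h)\le\frac{R+\Gamma}\eta+\frac32\eta KT+\frac32\Gamma+1\le5\sqrt{KT(R+\Gamma)}.\qquad∎$$

### A.4 The running time

We use the following standard consequence of the ellipsoid method (Grötschel et al., 1988, Chapter 4). Let $F$ be a continuous convex function with values in $[0,U]$ on a nonempty rational polytope given by explicit inequalities. Suppose $F$ can be evaluated to any requested precision. Then a feasible point within $\xi$ of the minimum can be found with a number of operations and evaluations polynomial in the description length of the polytope and in $\ln(U/\xi)$. If the polytope is not full-dimensional, one first finds its affine hull by linear programming.

Step 2 of Algorithm 1 is such a problem, with $U=R+T$. The polytope $\mathcal V_t$ has integer coefficients of $O(k\Lambda)$ bits. Its description length is polynomial in $T$, $E$, $N^k$ and the sizes of the models. The function $\Psi$ is evaluated directly from its recursive definition. So, with advice and rewards given to finite precision, the time per trial is polynomial in these quantities, $K$ and $\ln R$.

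### A.5 Proofs of the theorems

Let $b:=M^{1/d}$, $m_0:=0$, and $m_l:=\lfloor b^l\rfloor$ for $l\ge1$. Then $m_l\le b(m_{l-1}+1)$ for all $l\ge1$, and $m_{jd}=M^j$ for all $j\ge1$.

**Proof of Theorem 3.1.** Regard the trivial model as a $(1,0)$-model of range $R_0:=\Lambda$. Suppose we have a $(1,m_{l-1})$-model of range $R_{l-1}\ge\Lambda$. Lemma 4.3 gives a $(1,m_l)$-model of range at most

$$24b^l\Lambda R_{l-1}+8b^l\Lambda+6b\Lambda^2\le40b^l\Lambda R_{l-1}=:R_l.$$

After $d$ steps we have a $(1,M)$-model of size $\exp(O(db\Lambda^2))$ and range

$$R^{(1)}=\Lambda(40\Lambda)^db^{d(d+1)/2}=\tfrac1{40}\big(40\Lambda\sqrt M\big)^{d+1}.$$

By (3) and (7),

$$R+\Gamma\le2R^{(1)}+6M\Lambda+6M\ln E+\ln\tfrac1\delta\le\big(40\Lambda\sqrt M\big)^{d+1}+6M\ln E+\ln\tfrac1\delta.$$

Lemma A.1 and Appendix A.4 complete the proof. ∎

**Proof of Theorem 3.2.** Regard the trivial model as having range $2^kk^2M^k\Lambda$. For $j=1,\dots,k$ in turn, view the $(j-1,M^{j-1})$-model as a $(j,0)$-model. Apply Lemma 4.3 with $m=m_1,\dots,m_{jd}$ to obtain a $(j,M^j)$-model.

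There are $dk(k+1)/2$ applications in total, and each has $n,b\le M$. By our choice of initial range, each multiplies the range by at most $40M\Lambda$. Each multiplies the size by at most $\exp(O(bk\Lambda^2))$. All sizes are therefore at most $\exp(O(dk^3b\Lambda^2))$, and (3) and (7) give

$$R+\Gamma\le(2M\Lambda)^{O(dk^2)}\ln(2E/\delta).$$

Lemma A.1 and Appendix A.4 complete the proof. ∎

**Proof of Theorem 5.4.** For each $S'\subseteq[N]$ with $|S'|\le G$, take a one-point component that outputs the constant $[\![S'\cap C_t=\emptyset]\!]$. Mix these components with budget $1$ and sum their outputs. By Lemma 4.1 this is a $(1,G)$-model of range at most $4G\Lambda$ and size $N^{O(G)}$.

On top of it, build the single branch with $Q=\emptyset$, $k=1$ and $n=M$. By (5), its range is at most $52MG\Lambda^2$. It has the curvature property by Appendix A.2. For a $G$-local policy, each copy sees at most $G$ distinct full cells, so the exactness argument applies without retiring any gate.

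Use this branch in place of the $(1,M)$-model in Section 4.3. The proof of Lemma A.1 uses exactness only for the policy being compared and for $S=\emptyset$. It therefore gives the stated bound, and Appendix A.4 gives the running time. ∎

## B Lower bound proofs

**Proof of Proposition 5.2.** Let $g_i(x)\in[0,1]$ be the mass that expert $i$ puts on action 2 at context $x$, and let $\mu_i$ be its average over $\mathcal X$.

Two distinct random points of a uniformly random line form a uniformly random pair of distinct points. So the average of $g_i$ over a random line has mean $\mu_i$ and variance at most $\mu_i/p$. Call the line *low* for $i$ if this average is below $\mu_i/2$. If $\mu_i\ge1/(4W)$, Chebyshev's inequality shows that a random line is low with probability at most $16W/p$.

Draw $M$ lines independently. For each such $i$, more than half of them are low with probability at most

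$$2^M(16W/p)^{M/2}=(64W/p)^{M/2}.$$

Summed over the pool, this is at most $1/2$. Two random lines have $1/p$ common points in expectation. So some two of our lines meet with probability at most $\binom M2/p<1/2$. We can therefore fix $M$ disjoint lines, with union $F$, such that every expert satisfies

$$\operatorname{avg}_Fg_i\ge\frac14\Big(\mu_i-\frac1{4W}\Big).$$

For experts with $\mu_i<1/(4W)$ this inequality holds trivially.

Draw the context uniformly from $F$ with probability $1/2$, and uniformly from $\mathcal X$ otherwise. Give reward $1$ to action 1 on $F$ and to action 2 off $F$. Give reward $0$ to the other action. The policy that plays action 1 on the $M$ lines and action 2 on the background always has reward $1$.

Now take a policy that is a combination with $\|\boldsymbol u\|_1\le W$. Let $g:=\sum_iu_ig_i$, and let $\mu\le1$ be its average over $\mathcal X$. Then $\operatorname{avg}_Fg\ge(\mu-1/4)/4$. Since $F$ has density $M/p^2$, the combination receives reward $0$ with probability at least

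$$\frac12\cdot\frac{\mu-1/4}4+\frac12\Big(1-\mu-\frac M{p^2}\Big)\ge\frac3{32}-\frac M{2p^2}\ge\frac1{16}.\qquad∎$$

**Proof of Proposition 5.3.** Divide the trials into $n$ blocks of length $\sqrt n$. Let $H$ be an $n\times n$ Hadamard matrix whose first row consists of ones. For $i\in[n]$ and $\sigma\in\{-1,1\}$, the gate $(i,\sigma)$ is awake during block $j$ exactly when $H_{ij}=\sigma$.

Take any $\boldsymbol z\in\{0,1\}^n$ and write $z_j=\sum_i\hat z_iH_{ij}$. By Parseval's identity and Cauchy–Schwarz, $c:=\|\hat{\boldsymbol z}\|_1/\sqrt n\le1$. For each $i$ with $\hat z_i\neq0$, put weight $2|\hat z_i|/\sqrt n$ on the gate $(i,-\operatorname{sign}\hat z_i)$. Add weight $1-c$ to the gate $(1,1)$, which is always awake.

The total weight is $1+c\le2$, and the awake weight in block $j$ is $1-z_j/\sqrt n$. This fractional policy therefore plays action 2 with probability $z_j/\sqrt n$ in block $j$.

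Draw the bits $z_j$ independently with mean $1/4$. Action 1 always has reward $0$. In block $j$, action 2 has reward $2z_j-1$ up to and including the first trial on which the learner selects it. It has reward $0$ for the rest of the block.

Whether the learner selects action 2 during block $j$ is independent of $z_j$, because nothing it has seen before doing so depends on $z_j$. There are two cases.

- If it does not select action 2, its regret in the block is $z_j$, which has mean $1/4$.
- If it does, its regret in the block is at least $1-2z_j$, which has mean $1/2$.

So for some fixed $\boldsymbol z$ the expected regret is at least $n/4$. The regret in each block is at most $1$, so the total is at most $n$. It is therefore at least $n/8=T^{2/3}/8$ with probability at least $1/8$. ∎
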